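# Singularities Can Trap Online Learning Forever in Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

When several hidden units of a perceptron share one weight vector, the loss is constant along a critical set. Part of this set can be attractive while the rest consists of saddles. Plateaus of learning curves have been explained by this structure: the state is drawn to the attractive part and wanders along it, driven by the randomness of the examples, until it reaches a saddle. No barrier of the loss stands in its way. This article proves that the noise of online learning can have the opposite effect.

We consider a network with one output and an attractive part on which the overlapping units have output weights of the same sign. If the covariance of the gradient is proportional to the curvature within a factor of two, in a sense made precise below, the noise drives the state away from the exits. With a small learning constant $\eta$, the plateau then lasts at least $e^{c/\eta}$ steps with high probability. We next prove a global result for one hidden layer, gaussian output noise, and a weight decay that acts only on large weights. For logistic units with rotationally invariant inputs on a ball, there is an open set of teacher networks with the following property. For every width, every sufficiently small learning constant, and every initial point, all hidden units almost surely merge into one, and learning ends on the plateau. This holds even when learning starts at the true parameter.

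## 1 Introduction

A multilayer perceptron contains smaller perceptrons as singular subsets of its parameter space. Fukumizu and Amari (2000) found that a local minimum of a smaller network gives rise to a line of critical points of a larger one. On this line, two hidden units have the same incoming weights and divide a fixed output weight between them. A segment of the line may consist of local minima while its continuation consists of saddles.

Amari, Park, and Ozeki (2006) based their account of plateaus on this Milnor-type attractor. They compared the singularity to a black hole. In their section 4.5, however, they argued that the capture is temporary, because random fluctuations eventually carry the state along the line to an unstable point. Their calculations use the averaged learning equation, from which these fluctuations have been removed.

The averaged dynamics has since been studied in detail (Wei, Zhang, Cousseau, Ozeki, & Amari, 2008; Tsutsui, 2020). Flat paths from local minima to saddles have also been found in deep and wide networks (Petzka & Sminchisescu, 2021; Şimşek et al., 2021). The question is whether online learning follows these paths.

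There are reasons to doubt it. The work closest to ours is that of Sato, Tsutsui, and Fujiwara (2022). Through local stability analysis and simulation of a network with two hidden units and a scalar input, they found that noise can synchronize the units and strengthen the plateau. Chen, Kunin, Yamamura, and Ganguli (2023) gave a sufficient condition, within a diffusion model, for an invariant subnetwork to be locally attractive (see also Ramachandran & Sra, 2026). Ziyin, Li, Galanti, and Ueda (2023) used Lyapunov exponents to study attraction to saddles at which the gradient noise vanishes. These criteria concern a neighborhood of an invariant set. The global theory of Azizian, Iutzeler, Malick, and Mertikopoulos (2024) describes the long-run distribution of stochastic gradient descent, but it assumes nondegenerate noise, which fails at the singularities of a perceptron.

We analyze the discrete online algorithm itself and obtain three results.

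- Theorem 1 concerns any number of overlapping units in the last hidden layer of a smooth network with one output. Suppose that the attractive part is the one on which their output weights have a common sign, and that the noise satisfies the factor-of-two condition of section 2.3. Then the state moves toward the center of that part and stays on the plateau for an exponentially long time.
- Theorem 2 shows that the capture can be certain and permanent. It requires, in addition, one hidden layer, mild conditions on the activation and the inputs, decay of large weights, and a unique stationary point for the network in which all units coincide.
- Theorem 3 verifies all the assumptions for open sets of logistic teacher networks.

Several ideas in the proofs have earlier sources. A drift of order $\eta^2$ along manifolds of minima was identified by Blanc, Gupta, Valiant, and Valiant (2020) and by Li, Wang, and Arora (2022). Our equation 3.3 is analogous to the law of balance that Ziyin, Li, and Ueda (2023) derived from rescaling symmetry, although no such symmetry is present here. We use perturbed Lyapunov functions (Kushner, 1984). The passage from local attraction and accessibility to almost sure convergence is familiar in the theory of stochastic extinction (Benaïm & Strickler, 2019). The main new step is lemma 1, which controls the sign of the drift on the whole attractive part, however strong the attraction is.

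Section 2 describes the critical set and the assumptions. Section 3 treats learning near the critical set, and section 4 treats the global dynamics. Proofs are collected in the appendix.

## 2 Multilayer Perceptrons and Their Critical Sets

**2.1 Online Learning.** The input $x\in\mathbb R^d$ has a compactly supported distribution. The teacher emits

$$y=f_*(x)+\sigma\varepsilon, \tag{2.1}$$

where $f_*$ is continuous and $\varepsilon\sim N(0,1)$ is independent of $x$. The student computes

$$f(x,\theta)=\sum_{i=1}^m v_i\,\varphi(x,w_i,b)+f_0(x,b),\qquad m\ge2, \tag{2.2}$$

with smooth $\varphi$ and $f_0$. The parameter is $\theta=(v_1,w_1,\dots,v_m,w_m,b)$. The vector $b$, which may be absent, collects the lower layers, the other hidden units, and the output bias. Equation 2.2 therefore covers networks of any depth.

Put $e=f(x,\theta)-y$, $l=e^2/2$, and $L(\theta)=E[l]$. Online backpropagation uses a fresh independent example at each step:

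$$\theta_{t+1}=\theta_t-\eta\nabla l(x_t,y_t;\theta_t). \tag{2.3}$$

We write $\Delta$ for the increment in one step and $E\Delta$ for its mean given the present state. Positive constants $c$ and $C$ may change from line to line. They may depend on the model, including $m$, but not on $\eta$ or $t$. The spread $D$ of the units is defined by

$$D(\theta)^2=\sum_{i<j}\left\{(v_i-v_j)^2+|w_i-w_j|^2\right\}. \tag{2.4}$$

**2.2 The Attractive Part and Its Exits.** Let $(v^\circ,w^\circ,b^\circ)$ be a stationary point of the loss of the network with $m=1$, with $v^\circ\ne0$. By changing the sign of $\varphi$, we may take $v^\circ>0$. Denote its output function by $f^\circ$, its error by $e^\circ=f^\circ-y$, and its loss by $L^\circ$. The critical set is the plane

$$Q=\Big\{w_1=\dots=w_m=w^\circ,\ b=b^\circ,\ \sum_i v_i=v^\circ\Big\}. \tag{2.5}$$

Let $Q_+$ be the open simplex in $Q$ on which every $v_i$ is positive.

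To describe the loss near $Q$, put

$$H=E\left[e^\circ\,\nabla_w^2\varphi(x,w^\circ,b^\circ)\right], \tag{2.6}$$

and linearize the unit in its incoming weights:

$$f^{\rm lin}(x,\zeta)=v\varphi(x,w^\circ,b)+p\cdot\nabla_w\varphi(x,w^\circ,b)+f_0(x,b),\qquad \zeta=(v-v^\circ,\,p,\,b-b^\circ). \tag{2.7}$$

Let $A$ be the Hessian of $\frac12E(f^{\rm lin}-y)^2$ at $\zeta=0$. Our first assumption is the following.

**(A1)** *The matrices $A$ and $H$ are positive definite.*

As coordinates along $Q$, we use $\lambda_i=v_i-(\sum_jv_j-v^\circ)/m$. As orthonormal coordinates perpendicular to $Q$, we use $X=(X_0,r_1,\dots,r_m,X_b)$, where

$$X_0=\frac{\sum_jv_j-v^\circ}{\sqrt m},\qquad r_i=w_i-w^\circ,\qquad X_b=b-b^\circ .$$

Define two matrices depending on $\lambda$ by

$$BX=\Big(\sqrt m\,X_0,\ \sum_i\lambda_ir_i,\ X_b\Big),\qquad \Lambda=\operatorname{diag}(0,\lambda_1H,\dots,\lambda_mH,0).$$

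Taylor expansion gives $f=f^{\rm lin}+\frac12\sum_i\lambda_i r_i^T\nabla_w^2\varphi\, r_i+O(|X|^3)$, with $\zeta=BX+O(|X|^2)$. Hence,

$$L=L^\circ+\tfrac12X^TM_0X+O(|X|^3),\qquad M_0=B^TAB+\Lambda . \tag{2.8}$$

Under (A1), $M_0$ is positive definite on $Q_+$, so $Q_+$ consists of local minima.

Just outside the closure of $Q_+$, there are indices with $\lambda_i<0<\lambda_i+\lambda_j$. The displacement $r_i=\lambda_ju$, $r_j=-\lambda_iu$, with $u\ne0$, then gives

$$X^TM_0X=\lambda_i\lambda_j(\lambda_i+\lambda_j)\,u^THu<0 .$$

These saddles are the exits from the plateau. They can be reached from $Q_+$ without any increase of the loss.

**2.3 The Noise of the Gradient.** Put

$$\xi=e^\circ\,\nabla_\zeta f^{\rm lin}(x,0),\qquad S=E[\xi\xi^T]. \tag{2.9}$$

Stationarity gives $E[\xi]=0$. The subscripts $p$ and $pp$ denote the blocks that correspond to $p$ in equation 2.7.

**(A2)** *There is $\beta>0$ such that $S\le\beta A$ and $\beta\operatorname{tr}A_{pp}<2\operatorname{tr}S_{pp}$.*

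When $f^\circ=f_*$, the information identity $S=\sigma^2A$ holds. Assumption (A2) allows this identity to fail by a factor of less than two.

If $b$ is absent, write $J=(\varphi,\nabla_w\varphi)$, evaluated at $w^\circ$. Then $A=E[JJ^T]$ and $S=E[\{\sigma^2+(f^\circ-f_*)^2\}JJ^T]$. In this case, (A2) follows from

$$\sup_x|f^\circ(x)-f_*(x)|<\sigma , \tag{2.10}$$

where the supremum is over the support of the input.

## 3 Noise Moves the State Away from the Exits

Throughout this section, $\theta$ is near a fixed compact subset of $Q_+$. A random term $O(a)$ is bounded by $Ca$ times a fixed power of $1+|\varepsilon|$.

**3.1 Balance Between Two Units.** Consider any two of the units, say the first two, and put

$$z=v_1-v_2,\quad u=w_1-w_2,\quad \delta=(z,u),\quad Y=(zX,u),\quad \bar\lambda=\frac{\lambda_1+\lambda_2}2 .$$

Note that $|u|\le2|X|$ and $|Y|\le C|\delta|$. With the present error $e$ held fixed, let

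$$h(w)=e\,\varphi(x,w,b),\qquad g=\tfrac12\{\nabla h(w_1)+\nabla h(w_2)\}=\xi_p+O(|X|).$$

Equation 2.3 and the trapezoidal rule give

$$\Delta z=-\eta\{h(w_1)-h(w_2)\}=-\eta\,g\cdot u+O(\eta|u|^3), \tag{3.1}$$

$$\Delta u=-\eta\,z\,g-\eta\,\frac{v_1+v_2}{2}\{\nabla h(w_1)-\nabla h(w_2)\}. \tag{3.2}$$

The terms containing $g$ cancel in $z\Delta z-u\cdot\Delta u$. Adding the squared increments and taking the mean, we obtain

$$E\Delta(z^2-|u|^2)=2\eta\bar\lambda\,u^THu-\eta^2z^2\operatorname{tr}S_{pp}+O\left(\eta|X||Y|^2+\eta^2|\delta||Y|\right). \tag{3.3}$$

The first term on the right separates the output weights and so moves the state toward an exit. The second term brings them together. Fluctuations make $|u|^2$ of order $\eta z^2$, so the two terms have the same order, and we must compare their coefficients.

**3.2 Size of the Fast Fluctuations.** Since $\partial L/\partial w_i=v_iE[\nabla h(w_i)]$, equation 2.8 gives

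$$E[g]=\Gamma X+O(|X|^2),\qquad \Gamma X=(ABX)_p+\tfrac12H(r_1+r_2).$$

We also have $\Delta X=-\eta B^T\xi+O(\eta|X|)$ and $E\Delta X=-\eta M_0X+O(\eta|X|^2)$. Combining these with equations 3.1 and 3.2 yields

$$E\Delta Y=-\eta MY+O(\eta|X||Y|+\eta^2|Y|),\qquad \Delta Y=-\eta zK\xi+O(\eta|Y|), \tag{3.4}$$

where

$$M=\begin{pmatrix}M_0&0\\ \Gamma&\bar\lambda H\end{pmatrix},\qquad K\xi=\begin{pmatrix}B^T\xi\\ \xi_p\end{pmatrix}.$$

All eigenvalues of $M$ are positive on $Q_+$, so we may define

$$\Pi=\int_0^\infty e^{-tM}KSK^Te^{-tM^T}dt . \tag{3.5}$$

For the linearized dynamics with $\lambda$ frozen, the stationary covariance of $Y$ is $\eta z^2\Pi$ to leading order.

**Lemma 1.** *Assume (A1) and $S\le\beta A$. At every point of $Q_+$,*

$$2\bar\lambda\operatorname{tr}(H\Pi_{uu})\le\frac\beta2\operatorname{tr}A_{pp}. \tag{3.6}$$

The right side does not depend on $H$, on the position in the simplex, or on the number of units. Under (A2), it is smaller than $\operatorname{tr}S_{pp}$, so the second term of equation 3.3 prevails. The next lemma turns this comparison into an inequality for a single step of the algorithm.

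**Lemma 2.** *Assume (A1) and (A2), and let $\mathcal K\subset Q_+$ be compact. There is a bounded neighborhood $\mathcal U$ of $\mathcal K$ and, for each pair of units, a function $W=\delta^Tn(\theta)\delta$ with the following properties. The matrix $n$ is smooth and uniformly positive definite on the whole parameter space, and it is constant outside a compact set. For $\theta\in\mathcal U$ and small $\eta$,*

$$|W-z^2|\le C|X|^2,\qquad E\Delta W\le-c\eta s^2,\qquad |\Delta W|\le C\eta s(1+\varepsilon^2), \tag{3.7}$$

*where $s^2=|Y|^2+\eta z^2$. In particular, $E\Delta W\le-c\eta^2W$ on $\mathcal U$.*

**3.3 Exponentially Long Plateaus.**

**Theorem 1.** *Assume (A1) and (A2). Let $\mathcal K\subset Q_+$ be compact, and let $\alpha>0$. There are $\rho,\eta_0,c,C>0$ such that the following holds for equation 2.3 whenever $0<\eta\le\eta_0$ and $\theta_0$ is within distance $\rho$ of $\mathcal K$. On an event $\mathcal E$ of probability at least $1-e^{-c/\eta}$,*

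$$L^\circ\le L(\theta_t)\le L^\circ+\alpha,\qquad \min_iv_i(t)\ge\min_iv_i(0)-\alpha \tag{3.8}$$

*for all $t\le e^{c/\eta}$. For the same values of $t$,*

$$E\left[D(\theta_t)^2\,1_{\mathcal E}\right]\le Ce^{-c\eta^2t}D(\theta_0)^2 . \tag{3.9}$$

A random walk with steps of size $\eta$ would cross the simplex in about $\eta^{-2}$ steps. On this same time scale, online learning contracts the state toward the center of the simplex. Residence times of the form $e^{c/\eta}$ usually indicate a barrier of the loss, but here the barrier has height zero.

## 4 The Singularity as the Final State of Learning

With a constant $\eta$, rare runs of examples eventually move the state out of any small neighborhood. Theorem 1 therefore does not determine the final outcome. Such excursions also occur from the true parameter, so the final outcome is a global problem.

**4.1 Almost Sure Capture.** We now consider one hidden layer,

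$$f(x,\theta)=\sum_{i=1}^mv_i\,\psi(w_i\cdot x). \tag{4.1}$$

We assume that $\psi$ and all its derivatives are bounded and that $\psi(0)\psi'(0)\ne0$. The logistic function is an example. We also assume that $\sigma>0$ and that the support of $x$ contains a ball centered at the origin.

To keep the weights from wandering to infinity, we apply weight decay to large weights. Fix $R>0$ and a smooth nondecreasing function $\chi$ that equals 0 on $[0,R]$ and 1 on $[R+1,\infty)$. Put

$$\Omega(\theta)=\sum_{i=1}^m\left\{\int_0^{|v_i|}s\chi(s)\,ds+\int_0^{|w_i|}s\chi(s)\,ds\right\},$$

$$\theta_{t+1}=\theta_t-\eta\nabla l(x_t,y_t;\theta_t)-\eta\nabla\Omega(\theta_t). \tag{4.2}$$

This is ordinary backpropagation as long as every $|v_i|$ and $|w_i|$ is at most $R$.

We call the subspace $D=0$ the diagonal. Let $\theta^\circ$ be the center of $Q_+$, where $v_i=v^\circ/m$ and $w_i=w^\circ$.

**(A3)** *We have $v^\circ<R$ and $|w^\circ|<R$, and $\theta^\circ$ is the only stationary point of the restriction of $L+\Omega$ to the diagonal.*

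This assumption involves only networks that behave as a single unit. Nothing is required of the other stationary points of the full network.

**Theorem 2.** *In the setting of this subsection, assume (A1), (A2), and (A3). There are $\eta_0,c,C>0$ such that for every $0<\eta\le\eta_0$ and every initial point, the trajectory of equation 4.2 almost surely satisfies*

$$\limsup_{t\to\infty}\frac1t\log D(\theta_t)\le-c\eta^2, \tag{4.3}$$

$$\liminf_{t\to\infty}\,(L+\Omega)(\theta_t)\ge L^\circ, \tag{4.4}$$

$$\limsup_{T\to\infty}\frac1T\sum_{t<T}\min\left\{1,|\theta_t-\theta^\circ|^2\right\}\le C\eta . \tag{4.5}$$

In particular, every stationary distribution of the algorithm is supported on the diagonal. A Langevin diffusion with small isotropic noise behaves quite differently, since its Gibbs distribution concentrates near the global minima of $L+\Omega$.

The proof uses weight decay to bring the trajectory back from large weights and to show that it can approach the diagonal. The contraction in equation 4.3 comes from lemma 2, which applies in a region where the decay is zero.

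**4.2 Realizable Teachers.** The assumptions can hold even though the student is able to represent the teacher exactly. Below, $\|\cdot\|$ is the $L^2$ norm under the input distribution.

**Theorem 3.** *Let $\psi(s)=1/(1+e^{-s})$, let $R>2$, and let the input distribution be invariant under orthogonal transformations, with support a ball in $\mathbb R^d$. Consider teachers of the form 4.1 with $k$ units, all of whose weights have norm less than $R$.*

*(i) For every $\sigma>0$ and $k=1+d(d+1)/2$, there is a nonempty open set of teacher parameters for which $f^\circ\ne f_*$ and (A1), (A2), and (A3) hold for every $m\ge2$.*

*(ii) For every $N>0$, there are $k$, $\sigma$, and a nonempty open set of teacher parameters for which the same conclusions hold and $\|f_*-f^\circ\|\ge N\|f^\circ\|$.*

For $m\ge k$, the true parameter is a global minimum of $L+\Omega$, with value $\sigma^2/2<L^\circ$. By theorem 2, a student that starts at this minimum almost surely abandons it for the plateau. For scalar input, two teacher units and two student units suffice. By part ii, the plateau network may account for an arbitrarily small fraction of the teacher's signal.

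**Remark.** Theorem 2 does not estimate the time before capture, which may be extremely long when learning starts near another local minimum. The threshold $\eta_0$ may depend on the width.

## 5 Conclusion

A flat path to a saddle does not ensure that online learning leaves a plateau. The noise that distinguishes two hidden units is proportional to their difference, and under (A1) and (A2), its net effect is to reduce that difference. The plateau then lasts for an exponentially long time. Under the further assumptions of section 4, it captures almost every trajectory permanently, including those that begin at the truth.

We have not treated the case of negative definite $H$, in which the attractive part has output weights of opposite signs. We do not know whether the factor of two in (A2) is optimal. It also remains to determine the final number of distinct units when the best single unit is unstable to splitting.

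## Appendix: Proofs of Theorems

**Proof of Lemma 1.** Let $s=i\omega$ with real $\omega\ne0$. In this proof, $\xi$ is an arbitrary complex vector, and $(X,u)=(s+M)^{-1}K\xi$. Put $\gamma=\xi-ABX$, and write this linear function of $\xi$ as $\gamma=T\xi$.

The first block row of the equation for $(X,u)$ is $(s+\Lambda)X=B^T\gamma$. Therefore $\operatorname{Re}(\gamma^*BX)=X^*\Lambda X\ge0$, and

$$\xi^*A^{-1}\xi=\gamma^*A^{-1}\gamma+2\operatorname{Re}(\gamma^*BX)+X^*B^TABX\ge\gamma^*A^{-1}\gamma .$$

Thus $A^{-1/2}TA^{1/2}$ is a contraction, and so is its adjoint. It follows that

$$TST^*\le\beta\,TAT^*\le\beta A. \tag{A.1}$$

The same row gives $r_i=\lambda_i(s+\lambda_iH)^{-1}\gamma_p$, and hence $\gamma_p-Hr_i=s(s+\lambda_iH)^{-1}\gamma_p$. The second block row becomes

$$(s+\bar\lambda H)u=\gamma_p-\tfrac12H(r_1+r_2)=\frac s2\left\{(s+\lambda_1H)^{-1}+(s+\lambda_2H)^{-1}\right\}\gamma_p .$$

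Consequently, $u=F\gamma_p$, where $F=s(s+\lambda_1H)^{-1}(s+\lambda_2H)^{-1}$. Plancherel's theorem applied to equation 3.5 gives

$$2\bar\lambda\operatorname{tr}(H\Pi_{uu})=\frac1{2\pi}\int_{-\infty}^\infty\operatorname{tr}\left\{2\bar\lambda F^*HF\,(TST^*)_{pp}\right\}d\omega . \tag{A.2}$$

For $a_1,a_2>0$,

$$\frac1{2\pi}\int_{-\infty}^\infty\frac{(a_1+a_2)\,\omega^2}{(\omega^2+a_1^2)(\omega^2+a_2^2)}\,d\omega=\frac12 .$$

Diagonalizing $H$, we find that $(2\pi)^{-1}\int2\bar\lambda F^*HF\,d\omega=I/2$. The integrand is positive semidefinite, so equations A.1 and A.2 prove the lemma. ∎

**Proof of Lemma 2.** For a constant $\mu>0$, let $P=P(\lambda)$ solve

$$M^TP+PM=\operatorname{diag}(0,2\bar\lambda H)+\mu I. \tag{A.3}$$

The solution is $\int_0^\infty e^{-tM^T}\{\operatorname{diag}(0,2\bar\lambda H)+\mu I\}e^{-tM}dt$. It is smooth on $Q_+$, and

$$\operatorname{tr}(PKSK^T)=2\bar\lambda\operatorname{tr}(H\Pi_{uu})+\mu\operatorname{tr}\Pi .$$

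By lemma 1 and (A2), we can fix $\mu$ so small that

$$\operatorname{tr}S_{pp}-\operatorname{tr}(PKSK^T)\ge c>0 \tag{A.4}$$

on a compact neighborhood of $\mathcal K$ in $Q_+$. Define

$$W=z^2-|u|^2+Y^TPY=\delta^Tn(\theta)\delta .$$

The $uu$ block of equation A.3 is $\bar\lambda(HP_{uu}+P_{uu}H)=2\bar\lambda H+\mu I$. Hence $P_{uu}=I+\mu(2\bar\lambda H)^{-1}$, and the blocks of $n$ are

$$n_{zz}=1+X^TP_{XX}X,\qquad n_{uz}=P_{uX}X,\qquad n_{uu}=\mu(2\bar\lambda H)^{-1}. \tag{A.5}$$

For small $|X|$, the matrix $n$ is uniformly positive definite, and $|W-z^2|\le C|X|^2$.

Outside a neighborhood of $\mathcal K$, join $n$ to the identity matrix by a smooth convex combination. This leaves the Taylor polynomials of $n$ near $\mathcal K$ unchanged. Since $\Delta\theta=O(\eta)$ and $\Delta\delta=O(\eta|\delta|)$, the third-order Taylor remainder of $n$ contributes $O(\eta^3|\delta|^2)$ to $E\Delta W$. We may therefore calculate with the original expression, up to this error.

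On $Q$, all output weights receive the same increment. Thus $\Delta\lambda=O(\eta|X|)$, and the variation of $P$ contributes $O(\eta|X||Y|^2+\eta^3|\delta|^2)$. Equations 3.3, 3.4, and A.3 now give

$$E\Delta W=-\mu\eta|Y|^2-\eta^2z^2\left\{\operatorname{tr}S_{pp}-\operatorname{tr}(PKSK^T)\right\}+O\left(\eta|X||Y|^2+\eta^2|\delta||Y|+\eta^3|\delta|^2\right).$$

Use $|\delta|\le|z|+|Y|$ and $\eta^2|z||Y|\le\eta^{3/2}|Y|^2+\eta^{5/2}z^2$. After choosing first $\mathcal U$ and then $\eta$ small, equation A.4 gives $E\Delta W\le-c\eta s^2$. Since $s^2\ge\eta|\delta|^2$, we also have $E\Delta W\le-c\eta^2W$.

It remains to bound $|\Delta W|$. On $\mathcal U$, the quantities $|\Delta\theta|$, $|\Delta\delta|$, and $|\Delta z|$ are at most $C\eta(1+|\varepsilon|)$ times $1$, $|\delta|$, and $|u|$, respectively. Because $n$ and its derivatives are bounded,

$$\left|\Delta W-\delta^T(\Delta n)\delta-2(\Delta\delta)^Tn\delta\right|\le C\eta^2|\delta|^2(1+\varepsilon^2).$$

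By equation A.5, both $\nabla n_{zz}$ and $n_{uz}$ are $O(|X|)$. Each of the two subtracted terms is therefore bounded by $C(\eta|Y|+\eta^2|\delta|^2)(1+\varepsilon^2)$. This is at most $C\eta s(1+\varepsilon^2)$. ∎

**Proof of Theorem 1.** We use an elementary inequality. Suppose that $0\le s\le C$ and that a random variable $Z$ satisfies

$$E[Z]\le-c\eta s^2,\qquad |Z|\le C\eta s(1+\varepsilon^2).$$

From $e^a\le1+a+a^2e^{|a|}$, we get, for a sufficiently small $\kappa>0$ independent of $s$ and $\eta$,

$$E[e^{\kappa Z/\eta}]\le1-c\kappa s^2+C\kappa^2s^2\le1. \tag{A.6}$$

Let $\ell>0$ be the minimum of the $\lambda_i$ over $\mathcal K$. Apply lemma 2 to the compact set $\{\min_i\lambda_i\ge\ell/2\}\subset Q_+$. Put $U=L-L^\circ$. By equation 2.8, we may shrink $\mathcal U$ so that

$$c|X|^2\le U\le C|X|^2,\qquad |\nabla L|^2\ge cU$$

on $\mathcal U$. Modify $U$ outside $\mathcal U$ to have bounded derivatives. Then, on $\mathcal U$,

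$$E\Delta U\le-c\eta U+C\eta^2,\qquad|\Delta U|\le C\eta(1+|\varepsilon|). \tag{A.7}$$

Choose $\rho_1>0$ so that $\mathcal U_1=\{\min_i\lambda_i\ge\ell/2,\ |X|\le\rho_1\}$ lies in the interior of $\mathcal U$. Let $\tau$ be the exit time from $\mathcal U_1$. For a small constant $a>0$ and an integer $T$, let $\mathcal E$ be the event on which the following three statements hold.

1. We have $|\varepsilon_t|\le\eta^{-1/2}$ for all $t\le T$.
2. For every pair of units and all $t'\le t\le\min(T,\tau)$, we have $W(\theta_t)\le W(\theta_{t'})+a$.
3. If $t'\le t\le\min(T,\tau)$ and $U\ge a$ at times $t',\dots,t-1$, then $U(\theta_t)\le U(\theta_{t'})+a$.

By equations 3.7 and A.6, $e^{\kappa W/\eta}$ is a supermartingale until $\tau$. By equation A.7, the same holds for $e^{\kappa U/\eta}$ while $U\ge a$, if $\kappa=\kappa(a)$ and $\eta$ are small. Apply the maximal inequality for nonnegative supermartingales from each starting time $t'$, and use the gaussian tail bound for statement 1. This gives

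$$\Pr(\mathcal E^c)\le C(T+1)e^{-c_1/\eta},$$

with $c_1>0$ depending on $a$. For $c\le c_1/3$, $T=\lfloor e^{c/\eta}\rfloor$, and small $\eta$, the bound is at most $e^{-c/\eta}$.

We show that $\tau>T$ on $\mathcal E$. Take $\rho$ so small that $\theta_0\in\mathcal U_1$, $U(\theta_0)<a$, and $\min_i\lambda_i(0)\ge3\ell/4$. Up to time $\min(T,\tau)$, every step has length $O(\sqrt\eta)$, so the state stays in $\mathcal U$. Statement 3 then gives $U\le3a$, and hence $|X|\le C\sqrt a$.

Statement 2 and equation 3.7 give $z_t^2\le z_{t'}^2+Ca$ for $t'\le t$. If $z$ changes sign, it is $O(\sqrt\eta)$ at that time, so $|z|\le C\sqrt a$ afterward. Thus, for every ordered pair of units,

$$\lambda_i(t)-\lambda_j(t)\ge\min\{\lambda_i(0)-\lambda_j(0),\,0\}-C\sqrt a\ \ge\ \min_{i'}\lambda_{i'}(0)-\lambda_j(0)-C\sqrt a .$$

Sum over $j$ and use $\sum_j\lambda_j=v^\circ$. The result is $\lambda_i(t)\ge\min_{i'}\lambda_{i'}(0)-C\sqrt a$.

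For small $a$, the state at time $\min(T,\tau)$ therefore belongs to $\mathcal U_1$. This proves $\tau>T$. A further decrease of $a$ gives equation 3.8.

Finally, since $W\ge0$, lemma 2 gives

$$E\left[W(\theta_{t+1})1_{\tau>t+1}\right]\le(1-c\eta^2)\,E\left[W(\theta_t)1_{\tau>t}\right].$$

Iterating this inequality and summing over the pairs proves equation 3.9. ∎

**Proof of Theorem 2.** Write $v=(v_1,\dots,v_m)$, $w=(w_1,\dots,w_m)$, and $\Phi=(\psi(w_i\cdot x))_{i\le m}$. A prime on a state variable denotes its value after one step.

*Step 1: Moments.* We have $\nabla\Omega(\theta)=\theta+O(1)$, so

$$v'=\{(1-\eta)I-\eta\Phi\Phi^T\}v+\eta y\Phi+O(\eta).$$

Because $\Phi$ is bounded, for small $\eta$ we obtain

$$|v'|\le(1-\eta)|v|+C\eta(1+|\varepsilon|),\qquad |w'|\le(1-\eta)|w|+C\eta(1+|v|^2+\varepsilon^2).$$

By convexity, $|v'|^2\le(1-\eta)|v|^2+C\eta(1+\varepsilon^2)$. For a sufficiently large constant $C_1$, the function $\nu=|w|+C_1|v|^2$ therefore satisfies

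$$\nu'\le(1-\eta/2)\,\nu+C\eta(1+\varepsilon^2). \tag{A.8}$$

By Minkowski's inequality, every moment of $\nu(\theta_t)$ is bounded in $t$, uniformly for $\theta_0$ in a compact set. Fatou's lemma gives $\liminf_t|\theta_t|<\infty$ almost surely. The Borel-Cantelli lemma gives $|\theta_t|\le t$ for all large $t$, almost surely.

*Step 2: Growth of the spread.* Apply lemma 2 with $\mathcal K=\{\theta^\circ\}$, and let $\widehat W$ be the sum of $W$ over all pairs. Then $cD^2\le\widehat W\le CD^2$ everywhere. Fix a closed ball $\mathcal B\subset\mathcal U$ about $\theta^\circ$ on which $\Omega$ vanishes. Define

$$I_t=\max\left\{\log\frac{\widehat W(\theta_{t+1})}{\widehat W(\theta_t)},\,-1\right\}.$$

Put $I_t=-1$ on the diagonal, which the trajectory cannot leave. Off the diagonal, $I_t\le\Delta\widehat W/\widehat W$. Hence, lemma 2 gives

$$E[I_t\mid\theta_t]\le-c\eta^2\qquad(\theta_t\in\mathcal B). \tag{A.9}$$

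At an arbitrary state, $|e|\le C(1+|v|+|\varepsilon|)$. Given $x$ and $e$, every unit is updated by the same map. The boundedness of the derivatives of $\psi$ thus gives

$$|\Delta\theta|\le C\eta(1+\nu+\varepsilon^2),\qquad|\Delta\delta|\le C\eta(1+\nu+\varepsilon^2)|\delta| .$$

Since $n$ is bounded, Lipschitz, and uniformly positive definite, it follows that

$$I_t\le C\eta\{1+\nu(\theta_t)+\varepsilon_t^2\},\qquad E[I_t\mid\theta_t]\le C_0\eta\{1+\nu(\theta_t)\} \tag{A.10}$$

for a fixed constant $C_0$.

*Step 3: Excursions from $\mathcal B$.* We construct a function $V$, with $0\le V\le C(1+\nu)$, such that whenever $D\le\eta$,

$$E\Delta V\le\begin{cases}-c\eta|\theta-\theta^\circ|^4+C\eta^3,&\theta\in\mathcal B,\\[2pt] -\frac32C_0\eta(1+\nu),&\theta\notin\mathcal B.\end{cases} \tag{A.11}$$

Take $\nu_0\ge1+\max_{\mathcal B}\nu$, and put $V_1=8C_0\max(\nu-\nu_0,0)$. Equation A.8 and convexity give $E\Delta V_1\le-\eta V_1/2+C\eta$ everywhere. There is consequently $\nu_1>\nu_0$ such that

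$$E\Delta V_1\le-2C_0\eta(1+\nu)\qquad(\nu>\nu_1).$$

On $\mathcal B$, equation A.8 gives the sharper bound $E\Delta V_1\le8C_0E[\max\{C\eta(1+\varepsilon^2)-1,0\}]\le C\eta^3$.

Let $\bar\theta$ be the orthogonal projection of $\theta$ onto the diagonal. In this proof, put $U(\theta)=(L+\Omega)(\bar\theta)-L^\circ$ and $r=|\bar\theta-\theta^\circ|$. The function $L+\Omega$ is coercive. By (A3), $\theta^\circ$ is its global minimum on the diagonal, and by equation 2.8 this minimum is nondegenerate. Hence $U\ge0$, and on the compact set $\{\nu\le\nu_1\}$, the quantities $U$ and $|\nabla U|^2$ are comparable to $r^2$.

Let $V_2$ be a smooth nondecreasing function of $U$ that equals $U^2$ on a neighborhood of $\{\nu\le\nu_1\}$ and is constant for large $U$. All its derivatives with respect to $\theta$ are bounded. On any compact set, $D\le\eta$ implies

$$\nabla U\cdot\nabla(L+\Omega)=|\nabla U|^2+O(\eta|\nabla U|).$$

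On $\{\nu\le\nu_1\}$, the Hessian of $V_2$ is $O(r^2)$. Taylor expansion there gives

$$E\Delta V_2\le-c\eta r^4+C\eta^2r^2+C\eta^3\le-c\eta|\theta-\theta^\circ|^4+C\eta^3 .$$

At the remaining states with $D\le\eta$, we have $E\Delta V_2\le C\eta^2$. Indeed, either $V_2$ already takes its maximal value, or the state lies in a fixed compact set and Taylor expansion applies.

Now put $V=V_1+C_2V_2$. Choose $C_2$ so large that the terms of order $\eta$ in the bound for $E\Delta V$ total at most $-2C_0\eta(1+\nu_1)$ on $\{\nu\le\nu_1\}\setminus\mathcal B$. Equation A.11 then holds for all small $\eta$. We fix such an $\eta$ for the rest of the proof.

*Step 4: Capture from near the diagonal.* Put $Z_t=\sum_{t'<t}I_{t'}+V(\theta_t)$. By equations A.9 to A.11, there is $c_2>0$, independent of $\eta$, such that

$$E\Delta Z_t\le-2c_2\eta^2\qquad\text{whenever }D(\theta_t)\le\eta .$$

Suppose that $\theta_0$ lies in $\mathcal C=\{\text{all }|v_i|,|w_i|<R+2\}$. By step 1, the martingale part $\widetilde Z_t$ of $Z_t-Z_0$ has increments with uniformly bounded second moments. Kolmogorov's inequality on dyadic intervals gives

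$$\Pr\Big\{\sup_t(\widetilde Z_t-c_2\eta^2t)>a\Big\}\le\sum_{j\ge0}\frac{C\,2^{j}}{(a+c_2\eta^22^j)^2}.$$

Choose $a=a(\eta)$ so that the right side is at most $1/2$. On the complementary event, up to and including the first time at which $D>\eta$,

$$\widehat W(\theta_t)\le\widehat W(\theta_0)\exp\{V(\theta_0)+a-c_2\eta^2t\}.$$

If $D(\theta_0)$ is smaller than a suitable $d_0=d_0(\eta)>0$, this inequality prevents $D$ from ever exceeding $\eta$. Thus, from every point of the open set

$$\mathcal O=\mathcal C\cap\{D<d_0\},$$

equation 4.3 holds, with $c=c_2/2$, with probability at least $1/2$.

*Step 5: Every state can reach $\mathcal O$.* Since $\sigma>0$, every real $y$ is in the support of the output. We may thus regard $x$ and $q=\eta e\in\mathbb R$ as controls:

$$v_i'=v_i-\eta\chi(|v_i|)v_i-q\,\psi(w_i\cdot x),$$

$$w_i'=w_i-\eta\chi(|w_i|)w_i-q\,v_i\psi'(w_i\cdot x)\,x .$$

For small $\eta$, the decay map is nonexpansive, because $\Omega$ is convex with bounded Hessian. Outside the ball of radius $R+1$, it is multiplication by $1-\eta$.

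A step with $x=0$ applies the decay and adds an arbitrary common constant to all $v_i$, since $\psi(0)\neq0$. By such steps, we can hold all $v_i$ above $R+1$ for as long as we wish, and then set $v_1=1$. A sufficiently long sequence of this kind makes every $v_i$ arbitrarily close to 1 and every $|w_i|$ less than $R+2$. It never increases the distances between the $w_i$.

Fix a vector $\mathbf a\in\mathbb R^d$ of large norm. First apply the sequence just described until $|v_i-1|\,|\mathbf a|<1/2$ and $|w_i|<R+2$ for all $i$. Next take one step with $x=\kappa\mathbf a$ and $q=-1/\{\kappa\psi'(0)\}$. As $\kappa\to0$, this step adds $v_i\mathbf a$ to the decayed value of $w_i$. For a small $\kappa>0$, the input lies in the support, and afterward $|w_i-\mathbf a|\le R+3$ for every $i$.

Apply a long sequence of steps with $x=0$ once more. The $w_i$ are all multiplied by $1-\eta$ at each step until one of them enters the ball of radius $R+1$. From then on, their mutual distances are at most

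$$\frac{2(R+3)(R+1)}{|\mathbf a|-R-3}.$$

If $|\mathbf a|$ and the length of the last sequence are large enough, the final state lies in $\mathcal O$.

The final state depends continuously on the initial state and the examples. The probability of entering $\mathcal O$ is therefore bounded below on a neighborhood of each initial state, and hence on each compact set.

*Step 6: Conclusion.* Let $\mathcal M$ be the event in equation 4.3. It is invariant under time shifts. By steps 4 and 5 and the strong Markov property, $\Pr_\theta(\mathcal M)$ is bounded below on compact sets. Lévy's zero-one law gives $\Pr_{\theta_t}(\mathcal M)\to1_{\mathcal M}$ almost surely. By step 1, almost every trajectory visits some compact set infinitely often, so the limit cannot be zero. This proves equation 4.3.

Since $|\theta_t|\le t$ eventually,

$$\left|(L+\Omega)(\theta_t)-(L+\Omega)(\bar\theta_t)\right|\le C(1+|\theta_t|)^2D(\theta_t)\to0 .$$

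Together with $U\ge0$, this gives equation 4.4.

Finally, $D(\theta_t)\le\eta$ for all large $t$, so equation A.11 gives

$$E\Delta V\le-c\eta\min\{1,|\theta_t-\theta^\circ|^4\}+C\eta^3 .$$

The martingale part of $V(\theta_T)$ is $o(T)$ almost surely, because its increments have bounded second moments. As $V\ge0$, the upper limit of the time average of $\min\{1,|\theta_t-\theta^\circ|^4\}$ is at most $C\eta^2$. The Cauchy-Schwarz inequality gives equation 4.5. ∎

**Proof of Theorem 3.** Write $\psi_w=\psi(w\cdot x)$ and $L_1(v,w)=\frac12\|v\psi_w-f_*\|^2$, where $v$ now denotes the total output weight. For any $m$, a stationary point of $L+\Omega$ on the diagonal satisfies

$$\partial_vL_1+\kappa_1v=0,\qquad\nabla_wL_1+\kappa_2w=0, \tag{A.12}$$

for some $0\le\kappa_1\le1$ and $\kappa_2\ge\chi(|w|)$, with $\kappa_1=0$ if $|v|<R$ and $\kappa_2=0$ if $|w|<R$.

Call a teacher *simple* if exactly one pair $(v,w)$ satisfies these conditions, and if at that pair $0<v<R$, $|w|<R$, and the Hessian of $L_1$ is nonsingular. A simple teacher satisfies (A3) for every $m$.

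*Step 1: Simplicity is stable under weak convergence.* By the symmetry of the input, $\|\psi_w\|\ge E[\psi_w]=1/2$. Equation A.12 gives $|v|\le2\|f_*\|$, and then a bound on $\kappa_2|w|$. For teachers of bounded norm, all solutions $(v,w,\kappa_1,\kappa_2)$ therefore lie in one compact set. The conditions on $\kappa_1$ and $\kappa_2$ are closed.

Suppose that a sequence of teachers converges weakly in $L^2$ to a simple teacher. Up to additive constants, the functions $L_1$ then converge in $C^2$ on compact sets. Every solution for the approximating teachers tends to the unique solution for the limit. By nondegeneracy, there is eventually exactly one, so these teachers are simple. Their values of $v^\circ$, $w^\circ$, $A$, and $H$ also converge.

*Step 2: A single unit is simple.* Let $f_*=\psi_{w_*}$, with $0<|w_*|<R$. Equation A.12 gives $0<v\le2$, so $\kappa_1=0$.

If $w$ is not a nonzero multiple of $w_*$, there is a unit vector $\mathbf n\perp w$ with $\mathbf n\cdot w_*>0$. Reflecting $x$ in the hyperplane perpendicular to $\mathbf n$ shows that

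$$\mathbf n\cdot\nabla_wL_1=-v\,E[\psi_{w_*}\,\psi'(w\cdot x)\,\mathbf n\cdot x]<0 ,$$

which contradicts equation A.12. Hence $w=aw_*$ with $a\ne0$.

Put $s=|w_*\cdot x|/2$, $t_a=\tanh(as)$, and $q=s/\cosh^2(as)$. Since $\psi(2s)=(1+\tanh s)/2$, equation A.12 becomes

$$v=\frac{1+E[t_1t_a]}{1+E[t_a^2]},\qquad E[(vt_a-t_1)q]=-\frac{4\kappa_2a|w_*|^2}{v}. \tag{A.13}$$

For $a<0$, the second equation has a negative left side and a nonnegative right side, which is impossible.

For $a>0$, the ratio $q/t_a=2s/\sinh(2as)$ decreases in $s$. If $a>1$, the ratio $t_1/t_a$ is less than 1 and increases in $s$. The first part of equation A.13 and Chebyshev's association inequality, with weight $t_a^2$, give

$$v>\frac{E[t_1t_a]}{E[t_a^2]}\ge\frac{E[t_1q]}{E[t_aq]}.$$

The left side of the second equation is then positive, a contradiction. If $0<a<1$, both inequalities are reversed and $\kappa_2=0$, which is again a contradiction. Thus $a=1$ and $v=1$.

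The function $\psi_{w_*}$ and its distinct first and second partial derivatives in $w$ are linearly independent. To see this, suppose that

$$c_0\psi+(\mathbf c\cdot x)\psi'+(x^TGx)\psi''=0$$

on the ball, where $G$ is symmetric and the argument of $\psi$ is $w_*\cdot x$. By analyticity, the identity holds everywhere. We have $\psi'=\psi(1-\psi)$ and $\psi''=\psi(1-\psi)(1-2\psi)$, and $\psi$ is transcendental. Comparing powers of $\psi$ gives $G=0$, then $\mathbf c=0$, and then $c_0=0$.

In particular, the Hessian of $L_1$ at $(1,w_*)$, which equals $A$, is positive definite. The teacher $\psi_{w_*}$ is therefore simple.

*Step 3: Making $H$ positive definite.* Let a superscript $\perp$ denote the projection orthogonal to $\psi_{w_*}$ and its first derivatives in $w$. The matrices

$$E\left[\psi_w\,(\nabla_w^2\psi_{w_*})^\perp\right],\qquad|w|<R,$$

span all symmetric matrices. Otherwise, some nonzero symmetric $G$ would make $\{\operatorname{tr}(G\nabla_w^2\psi_{w_*})\}^\perp$ orthogonal to every $\psi_w$ with $|w|<R$. Differentiating twice in $w$ shows that this function would be orthogonal to itself, contrary to the linear independence in step 2.

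We can thus choose a linear combination $h$ of $d(d+1)/2$ units such that $E[h^\perp\nabla_w^2\psi_{w_*}]=-I$. For $f_*=\psi_{w_*}+\tau h$, the implicit function theorem gives

$$f^\circ-f_*=-\tau h^\perp+O(\tau^2),\qquad H=\tau I+O(\tau^2),$$

where the first estimate is uniform on the ball.

For small $\tau>0$, this teacher is simple by step 1, and it satisfies (A1) and equation 2.10. All its weights have norm less than $R$, and $f^\circ\ne f_*$ because $H\ne0$. These properties persist under small changes of the teacher's parameters. This proves part i.

*Step 4: A large residual.* The span of the units $\psi_w$ with $|w|<R$ is infinite-dimensional. It therefore contains an orthonormal sequence $h_j$, which converges weakly to zero. Add $N'h_j$ to the teacher of step 3, where $N'$ is a fixed large number. By step 1, the new teacher is simple and satisfies (A1) for large $j$. Since $\|f^\circ\|<R$, a sufficiently large $N'$ ensures that $\|f_*-f^\circ\|>N\|f^\circ\|$.

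Fix such a $j$. Replace each teacher unit with a large output weight by several copies with output weights less than $R$ in absolute value. Finally, choose $\sigma$ to satisfy equation 2.10. All the required properties again hold on a neighborhood of the teacher's parameters, which proves part ii. ∎
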